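\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\NAoI}{\mathrm{NAoI}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cl}{\underline{C}_L}
\newcommand{\Cu}{\overline{C}_L}
\newcommand{\Cm}{\widehat{C}_L}
\newcommand{\head}[1]{\vspace{0.5ex}\noindent\textbf{#1}}
\allowdisplaybreaks

\begin{document}

\title{Age-Threshold CSMA in the Large-Network Limit:\\
When the Mean Field Is Exact and How Low the Age of Information Can Go}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ sources that send packets of $L$ mini-slots by Carrier-Sense Multiple Access (CSMA), contend with probability $p$, and pause for $H$ mini-slots after each success. The Age of Information (AoI) of this protocol was recently approximated and optimized through a mean-field fixed point.

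We study the exact steady state as $N\to\infty$ with $L$ fixed. For $L\ge2$ and $Np\to\rho>0$, the approximation is asymptotically exact for every pause proportional to $N$ if and only if $(4/\rho-1)e^{\rho-2}\ge1-1/L$. We then prove a lower bound over all $(p,H)$ and construct a matching tuning. As $N\to\infty$ and then $L\to\infty$, the optimal AoI divided by $N$ is
\[
\frac L2+\sqrt{\frac L2}+\frac5{12}
-(1+o(1))\Bigl(\frac2L\Bigr)^{1/4}\sqrt{\frac{\ln L}{48}},
\]
and the optimal $Np$ tends to $2$. For every fixed $L\ge2$, the large-network optimum is strictly below the best value that the mean field predicts.
\end{abstract}

\section{Introduction}

The Age of Information (AoI) of a source is the age of the newest update that the receiver holds from it. A simple way to lower the AoI in a CSMA network is to keep each source silent for $H$ mini-slots after a success, and to let it contend with probability $p$ afterwards. Chen, Fan, Zhao, Hou and Kadota~\cite{source} analyzed this \emph{age-threshold CSMA} protocol for $N$ sources and packets of $L$ mini-slots. They replace all sources but one by a mean field, solve a fixed-point equation, minimize the resulting approximation over $(p,H)$, and check it by simulation.

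Two questions remain: when is the approximation correct, and how small can the true AoI be? The questions are linked. A larger $p$ shortens the wait after a pause, but it can also create a second, congested fixed point. The fixed-point equation does not say which of the two the network prefers, and the best tuning turns out to require this information.

\head{Our contributions.}
All results concern the steady state as $N\to\infty$ with $L$ fixed, and all sources use the same $(p,H)$.
\begin{itemize}
\item When $Np$ and $H/N$ have positive finite limits, we determine the limit of the AoI divided by $N$, except when two large-deviation barriers are exactly equal (Theorem~\ref{thm:limit}). We also give explicit bounds on these barriers.
\item For $L\ge2$, we show that the analysis of~\cite{source} is asymptotically exact for all such pauses if and only if $\lim Np\le\rho_L$, where
\begin{equation}\label{eq:rhoL}
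(4/\rho_L-1)\,e^{\rho_L-2}=1-1/L .
\end{equation}
Beyond this range it can be wrong by an arbitrarily large factor (Theorem~\ref{thm:valid}).
\item We show that for each $L\ge2$ the true optimum is strictly better than the mean-field optimum (Theorem~\ref{thm:fixedL}). As $L\to\infty$, we prove a lower bound over all $(p,H)$ and match it in four terms (Theorem~\ref{thm:long}). This identifies the gain over~\cite{source} to leading order, and shows that the optimal $p$ is close to $2/N$.
\end{itemize}

\head{Related work.}
Earlier work falls into three groups.

The first studies age thresholds with single-slot packets, $L=1$. Chen, Gu and Liew~\cite{CGL} proved that the mean-field equation has a unique solution for $p\le2/N$, and Fan and Hou~\cite{FH} gave a second-order approximation. The closest rigorous work is that of Yavascan and Uysal~\cite{YU}. They computed the stationary law explicitly, found its two peaks, gave an integral test for the dominant peak, and obtained the optimal scaling $1.4169N$. For $L=1$, our potential $\Phi$ is, up to sign, the integral in their test. No such stationary law is available for $L\ge2$, and our proofs do not use one.

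The second group concerns the validity of mean-field models. A unique fixed point does not by itself justify the approximation~\cite{BLB,CLJ}. For 802.11 backoff, \cite{CLJ} proves validity when all attempt probabilities are at most $1/N$. We compare competing equilibria by the method of Freidlin and Wentzell~\cite{FW}, whose use in networks is discussed in~\cite{Tibi}. Our fluid limit is a delay equation of the type studied by Cooke and Yorke~\cite{CY}. We prove the forms of these tools that we need.

The third group changes the protocol. Age-based thinning attains the AoI $N/(2C)$ for a random access scheme of throughput $C$~\cite{CGHB}. Together with the classical $\sqrt{2/L}$ throughput loss of CSMA~\cite{BG}, this accounts for the first two terms of our expansion. Rules that transmit with probability one at the threshold can reach collision-free schedules~\cite{DSC,SATA}, and our lower bound does not apply to them.

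Sec.~\ref{sec:model} defines the model, and Sec.~\ref{sec:frame} derives its large-network limit. Sec.~\ref{sec:app} applies the limit to validity and optimization. Sec.~\ref{sec:num} evaluates the bounds, and Sec.~\ref{sec:sum} concludes.

\section{Network Model}\label{sec:model}

We use the model of~\cite{source}, with integers $L\ge1$ and $H\ge0$ and with $p\in(0,1)$. Write $T=L+H$ and $a=1/L$.

\head{Age-threshold CSMA protocol.}
An \emph{epoch} is a mini-slot at whose beginning no transmission is in progress. A source is \emph{eligible} at an epoch unless it started a successful transmission in the preceding $T-1$ mini-slots. Each of the $K$ eligible sources sends a fresh packet independently with probability $p$. The outcome is \emph{idle}, a \emph{success} or a \emph{collision} if zero, one or several sources transmit. An idle outcome lasts one mini-slot, and the other two last $L$.

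\head{Network Age of Information.}
The age of a source drops to $L$ at each of its deliveries and otherwise grows by one per mini-slot. The network AoI, $\NAoI$, is its expected long-run average over time and sources.

The last $T$ mini-slots determine a finite Markov chain. It has a unique stationary law, because a long idle period makes all sources eligible. We work with the stationary process. Let $R$ be the time from mini-slot $0$ to the next start of a success by source~$1$, and let $r$ be the total number of successes per mini-slot. Forward and backward recurrence times have the same law, so
\begin{equation}\label{eq:R}
\NAoI=L+\EE R\ \ge\ N/(2r)\ \ge\ T/2 .
\end{equation}

\head{Large-network scaling.}
Until Sec.~\ref{sec:opt} we fix $L$ and assume
\begin{equation}\label{eq:scale}
Np\to\rho\in(0,\infty),\qquad T/(NL)\to\tau\in(0,\infty).
\end{equation}
If the number of attempts at each epoch is Poisson with mean $g$, the fractions of time spent on successes and on all transmissions are
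\[
S(g)=\frac{g}{e^g-1+a},\qquad b(g)=\frac{e^g-1}{e^g-1+a}.
\]
The function $S$ increases up to the solution $g_*\in(0,1]$ of $(1-g_*)e^{g_*}=1-a$ and then decreases. Its maximum is $e^{-g_*}$.

\section{Age of Information Analysis Framework}\label{sec:frame}

We first describe the fixed points. We then assign a large-deviation cost to each channel history, bound the cost of moving between fixed points, and deduce the AoI.

\subsection{Mean-Field Fixed Points}

Let $x$ stand for the fraction of eligible sources, and put
\[
d(x)=S(\rho x)-(1-x)/\tau .
\]
Then $d(0)<0<d(1)$. A \emph{fixed point} is a zero $\xi\in(0,1)$ of $d$. We call it \emph{stable} if $d$ changes sign there from negative to positive, and \emph{unstable} otherwise. Define
\begin{equation}\label{eq:A}
A(\xi)=\frac{1+\xi^2}{2S(\rho\xi)}=\frac{\tau(1+\xi^2)}{2(1-\xi)} .
\end{equation}
The function $(4/\rho-1)e^{\rho-2}$ is strictly decreasing, so~\eqref{eq:rhoL} defines a unique $\rho_L\in(2,4]$.

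\begin{lemma}\label{lem:roots}
If $\rho\le\rho_L$, there is exactly one fixed point for every $\tau$. If $\rho>\rho_L$, there are $g_*<g_1<g_2<\rho$ and $\tau_1<\tau_2$ with the following properties.
\begin{itemize}
\item For $\tau\notin[\tau_1,\tau_2]$ there is one fixed point.
\item For $\tau=\tau_i$ there is one stable fixed point and the unstable fixed point $g_i/\rho$.
\item For $\tau\in(\tau_1,\tau_2)$ there are three fixed points, which satisfy $x_-<g_1/\rho<x_0<g_2/\rho<x_+$. Only $x_0$ is unstable.
\end{itemize}
\end{lemma}

\begin{proof}
With $g=\rho x$, the sign of $d$ is that of $\tau-\Theta(g)$, where $\Theta(g)=(1/g-1/\rho)(e^g-1+a)$. We have $\Theta(0+)=\infty$, $\Theta(\rho)=0$ and
\[
g^2\Theta'(g)=1-a-h(g),\qquad h(g)=e^g(1-g+g^2/\rho).
\]
Also $h'(g)=e^gg(g+2-\rho)/\rho$, $h(0)=1$ and $h(\rho)>1$. Thus $h$ is increasing if $\rho\le2$. Otherwise it first decreases to $h(\rho-2)=(4/\rho-1)e^{\rho-2}$ and then increases.

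It follows that $\Theta$ is strictly decreasing for $\rho\le\rho_L$. For $\rho>\rho_L$, it increases exactly between the two solutions $g_1<g_2$ of $h=1-a$, and we put $\tau_i=\Theta(g_i)$. Finally, $h(g)>(1-g)e^g\ge1-a$ on $(0,g_*]$, so every solution of $h=1-a$ exceeds $g_*$.
\end{proof}

For $L\ge2$ and $H>L$, the prediction of~\cite{source} is computed by its Algorithm~1. Let $\widehat{\NAoI}$ be the output when that algorithm is iterated to convergence.

\begin{lemma}\label{lem:mf}
Let $L\ge2$. If the largest fixed point $x_{\max}$ is stable, then $\widehat{\NAoI}/(NL)\to A(x_{\max})$.
\end{lemma}

\begin{proof}
The algorithm starts from $x=1$ and sets $Q=(1-px)^{N-1}$. Between two deliveries, its tagged source sees on average $1/(pQ)$ epochs while eligible and $U(Q)$ epochs while paused. Here $U(Q)$ is the mean number of points in $[0,H)$ of a renewal process started at $0$, whose steps are $1$ with probability $Q$ and $L$ otherwise. The next iterate is a weighted average of $x$ and
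\[
f_N(x)=1/(1+pQU(Q)),
\]
with the weight of $f_N(x)$ bounded away from zero. Since $U$ is nondecreasing, so is $f_N$. Hence the iterates decrease to the largest fixed point of $f_N$.

By Wald's identity, $U(Q)=H/(Q+L(1-Q))+O(1)$. So $f_N$ converges uniformly to $x/(x+\tau S(\rho x))$, extended continuously to $x=0$. This limit is below $x$ exactly when $d(x)>0$. The largest fixed point of $f_N$ therefore tends to $\xi=x_{\max}$.

The tagged interdelivery time, divided by $NL$, then converges with two moments to $\tau$ plus an exponential variable of mean $\xi/S(\rho\xi)$. The second moment of this limit divided by twice its mean is $A(\xi)$.
\end{proof}

\subsection{The Cost of a Channel History}

Measure time in units of $T$ mini-slots. Let $u_N(t)$ and $c_N(t)$ indicate that the channel carries a success or a collision at time $t$. Then $z_N=(u_N,c_N)$ lies in the space of \emph{paths} $z=(u,c)$, the measurable functions on $\mathbb R$ with $u,c\ge0$ and $u+c\le1$. We give this space the weak$^*$ topology, in which it is compact and metrizable. For a path, put
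\[
x(t)=1-\tau\int_{t-1}^t u,\qquad g(t)=\rho\max\{x(t),0\}.
\]
These functions depend continuously on $z$, uniformly on bounded intervals. For $z_N$ we have $K/N=x(t)+o(1)$, uniformly over epochs and histories.

Define the vectors
\begin{align*}
n&=(n_0,n_1,n_2)=(L(1-u-c),\,u,\,c),\\
P(g)&=(e^{-g},\ ge^{-g},\ 1-(1+g)e^{-g}),
\end{align*}
and let $|n|=n_0+n_1+n_2$. Idle, successful and collided epochs occur at the asymptotic rates $N\tau n_k$ per unit time. The \emph{cost} of a path on $[t_1,t_2]$ is
\[
I_{t_1,t_2}=\tau\int_{t_1}^{t_2}\ell\,dt,\qquad
\ell=\sum_{k=0}^2n_k\ln\frac{n_k}{|n|P_k(g)} .
\]
We have $\ell\ge0$, with equality exactly when $u=S(g)$ and $u+c=b(g)$. Each fixed point $\xi$ thus gives a constant path $z^\xi$ of zero cost.

For fixed points $\xi$ and $\xi'$, let $V(\xi,\xi')$ be the infimum of $I_{0,t}$ over $t\ge1$ and over paths with $u=S(\rho\xi)$ on $[-1,0]$ and $u=S(\rho\xi')$ on $[t-1,t]$. It is finite, and it satisfies the triangle inequality by concatenation. Given a small $\eta>0$, say that a path is \emph{at $\xi$ at time $t$} if
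\begin{equation}\label{eq:at}
\max_{0\le v\le1}\Bigl|\int_{t-v}^tu-vS(\rho\xi)\Bigr|\le\eta .
\end{equation}
For small $\eta$, a path cannot be at two fixed points at once.

\begin{lemma}\label{lem:ld}
\begin{enumerate}
\item[(i)] $I_{t_1,t_2}$ is lower semicontinuous. For closed sets $\mathcal C$,
\[
\limsup N^{-1}\ln\PP(z_N\in\mathcal C)\le-\inf_{\mathcal C}I_{t_1,t_2}.
\]
\item[(ii)] Given $\xi,\xi'$ and $\epsilon>0$, there is an integer $t$ such that the following holds for all small $\eta$ and then all large $N$. Given any past that is at $\xi$ at time $0$, the probability that $z_N$ is at $\xi'$ at time $t$ is at least $e^{-N(V(\xi,\xi')+\epsilon)}$.
\item[(iii)] A path that is at $\xi$ at time $0$ and at $\xi'$ at time $t\ge0$ has $I_{0,t}\ge V(\xi,\xi')-o(1)$ as $\eta\to0$, uniformly in the path and in $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\theta:[t_1,t_2]\to\mathbb R^3$ be continuous. For each epoch in this interval, take $e^{\theta_k}$ for its outcome $k$ and divide by the conditional mean. The product of these factors has mean one. The binomial outcome probabilities are $P(g)+o(1)$ uniformly, so the product equals $\exp(NG_\theta(z_N)+o(N))$, where
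\[
G_\theta(z)=\tau\int_{t_1}^{t_2}\Bigl(n\cdot\theta-|n|\ln\sum_kP_k(g)e^{\theta_k}\Bigr)dt .
\]
Each $G_\theta$ is continuous. The variational formula for relative entropy gives $\sup_\theta G_\theta=I_{t_1,t_2}$, first over bounded measurable $\theta$ and then, by approximation, over continuous $\theta$. This proves semicontinuity. Markov's inequality and a finite cover of the compact set $\mathcal C$ give the bound.

For the other two parts, write
\[
\ell=\sum_kn_k\ln\frac{n_k}{|n|}+|n|g-\sum_{k=1,2}n_k\ln\bigl(e^gP_k(g)\bigr).
\]
Since $e^gP_k(g)$ is nondecreasing, we obtain a continuity property on bounded intervals. Suppose that $u$ is multiplied by factors in $[1-o(1),1]$ and $c$ is unchanged. Suppose also that $g$ changes by $o(1)$ uniformly, and does not decrease where it is below a fixed positive level. Then the cost increases by at most $o(1)$, uniformly over paths.

(ii) Take a nearly optimal path. Extend it by $z^{\xi'}$ for at least one time unit, to an integer time $t$. Finite cost forces $u=0$ almost everywhere on $\{x\le0\}$, so $x\ge0$ on $[0,t]$. Multiply $u$ on $[0,t-1]$ by $1-\gamma$ for a small $\gamma>0$. This makes $x$ strictly positive on $[0,t]$, at an arbitrarily small extra cost. Now $\ell$ is bounded and uniformly continuous on the relevant range. We may therefore replace $(u,c)$ on $[0,t-1]$ by a step function with all $n_k>0$, keeping $x>0$ and the cost below $V(\xi,\xi')+\epsilon/2$.

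Draw the outcomes from time $0$ on independently, with probabilities $n_k/|n|$ given by this path. By the law of large numbers, with probability tending to one, $z_N$ follows the path and is at $\xi'$ at time $t$. On this event its $x$ is within $\tau\eta+o(1)$ of that of the path. The log-likelihood ratio against the true law is then at most $N(V(\xi,\xi')+3\epsilon/4)$ for small $\eta$. This gives the claim.

(iii) Append two time units of $z^{\xi'}$, at cost $o(1)$. Replace $u$ on $[-1,0]$ by $S(\rho\xi)$, which changes $x$ by at most $\tau\eta$ on $[0,1]$. Then multiply $u$ on $[0,1]$ by $1-4\tau\eta/\xi$. If the original path has $x(v)\le\xi/2$ for some $v\in[0,1]$, then $\tau\int_0^vu\ge\xi/4$, so the two changes together do not decrease $x(v)$. On $[1,2]$ they can only increase $x$, and later they have no effect. The continuity property applies, and the new path is admissible for $V(\xi,\xi')$.
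\end{proof}

\subsection{Barriers Between Fixed Points}

For a convex function $\varphi$, let $D(u\|v)=\varphi(u)-\varphi(v)-\varphi'(v)(u-v)$ and
\[
F(t)=\tau\int_{t-1}^t\varphi(u)+\int_0^{x(t)}\varphi'\bigl(S(\rho\max\{v,0\})\bigr)\,dv .
\]
Since $x'(t)=\tau(u(t-1)-u(t))$, every path satisfies
\begin{equation}\label{eq:F}
F'(t)=\tau D\bigl(u(t)\|S(g(t))\bigr)-\tau D\bigl(u(t-1)\|S(g(t))\bigr)
\end{equation}
for almost every $t$ at which $\varphi'(S(g(t)))$ is finite.

\begin{lemma}\label{lem:conv}
If a path has zero cost on $[0,\infty)$, then $x(t)$ converges to a fixed point $\xi$, and $u(t)\to S(\rho\xi)$.
\end{lemma}

\begin{proof}
Take $\varphi(u)=u^2/2$. Then $F$ is bounded and $F'=-(x')^2/(2\tau)$, so $\int_0^\infty(x')^2<\infty$. The oscillation of $x$ on $[t-1,t]$ therefore tends to zero. As $u=S(g)$, every limit point of $x$ is a fixed point. There are finitely many of these, and $x$ is continuous.
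\end{proof}

From now on let $\varphi(u)=u\ln u+(1-u)\ln(1-u)$, so that $D$ is the binary relative entropy. Define
\[
\Phi(x)=\tau\varphi\Bigl(\frac{1-x}\tau\Bigr)+\int_0^x\varphi'(S(\rho v))\,dv .
\]
Jensen's inequality gives $F(t)\ge\Phi(x(t))$, with equality if $u$ is constant on $[t-1,t]$. The derivative $\Phi'(x)=\varphi'(S(\rho x))-\varphi'((1-x)/\tau)$ has the sign of $d(x)$.

To bound costs from above we will choose $c=b(g)-u$. With $S=S(g)$ and $b=b(g)$, this choice gives
\begin{equation}\label{eq:lb}
\ell=u\ln\frac uS+(b-u)\ln\frac{b-u}{b-S}.
\end{equation}
As a function of $u$, this vanishes at $u=S$ together with its derivative. Its second derivative is $1/u+1/(b-u)$.

\begin{lemma}\label{lem:bar}
Let $\xi$ be a stable fixed point and $\xi'$ an adjacent fixed point. Put $\Delta=\Phi(\xi')-\Phi(\xi)>0$.
\begin{enumerate}
\item[(i)] $V(\xi,\xi'')\ge\Delta$ for every fixed point $\xi''\ne\xi$.
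\item[(ii)] $V(\xi',\xi)=0$.
\item[(iii)] If $g_m=\rho\min\{\xi,\xi'\}\ge g_*$, then $V(\xi,\xi')\le\lambda(g_m)\Delta$, where $\lambda(g)=1+a/(e^g-1-g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We first show that $\ell\ge D(u\|S(g))$. By limits it suffices to treat $g>0$ and $0<u<1$. Put $e^\alpha=(1-u)/(1-S)$, $e^\beta=u/S$ and $\theta=(a\alpha,\beta,\alpha)$. Convexity gives $e^{a\alpha}\le1-a+ae^\alpha$, and hence
\[
e^g\sum_kP_ke^{\theta_k}\le1-a+(e^g-1+a)\bigl((1-S)e^\alpha+Se^\beta\bigr)=e^g .
\]
Therefore $\ell\ge n\cdot\theta=D(u\|S)$, and~\eqref{eq:F} yields
\begin{equation}\label{eq:FI}
F(t)-F(0)\le I_{0,t}.
\end{equation}
If $x$ touches zero, apply~\eqref{eq:F} with $\max\{S,\gamma\}$ in place of $S$. This raises $D$ by at most $-\ln(1-\gamma)$, and letting $\gamma\to0$ gives~\eqref{eq:FI} again.

By Lemma~\ref{lem:roots}, a path from $\xi$ to $\xi''$ has $x(t)=\xi'$ at some time $t$. At that time $F(t)-F(0)\ge\Delta$.

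(ii) Let $J$ be the open interval between $\xi$ and $\xi'$, and take $v\in J$ close to $\xi'$. Set $u=(1-v)/\tau$ on $[-1,0]$ and continue at zero cost, by solving $x'=\tau(u(t-1)-S(g(t)))$ on successive unit intervals. By~\eqref{eq:FI}, $\Phi(x(t))\le\Phi(v)<\Phi(\xi')$, so $x$ never reaches $\xi'$. It converges to $\xi$, the only fixed point on that side. Now apply Lemma~\ref{lem:ld}(iii).

(iii) The map $x\mapsto S(\rho x)$ is now decreasing on $J$, and it sends $J$ onto $(1-J)/\tau$. The path of part~(ii) stays in $J$. Indeed, before a first exit all values of $u$ lie in the open interval $(1-J)/\tau$, and hence so does their average.

Reverse this path on a long interval: $\bar u(w)=u(t-1-w)$ for $-1\le w\le t$. Then $\bar x(w)=x(t-w)$, and~\eqref{eq:F} gives
\[
\tau\int_0^tD\bigl(\bar u\,\|\,S(\rho\bar x)\bigr)\,dw=F(0)-F(t)\le\Delta+o(1)
\]
as $t\to\infty$. Give the reversed path the collision rate used in~\eqref{eq:lb}. For $u\le S(g_m)$ and $g\ge g_m$,
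\[
\frac{1-u}{b(g)-u}\le1+\frac{1-b(g_m)}{b(g_m)-S(g_m)}=\lambda(g_m).
\]
Comparing second derivatives in $u$ gives $\ell\le\lambda(g_m)D$. Let $t\to\infty$ and $v\to\xi'$, and use Lemma~\ref{lem:ld}(iii).
\end{proof}

When there are three fixed points, write
\[
V_-=V(x_-,x_+),\quad V_+=V(x_+,x_-),\quad
\Delta_\pm=\Phi(x_0)-\Phi(x_\pm).
\]
Lemma~\ref{lem:bar} and the triangle inequality give
\begin{equation}\label{eq:V}
\Delta_\pm\le V_\pm\le V(x_\pm,x_0),\qquad V_+\le\lambda(\rho x_0)\Delta_+ .
\end{equation}

\subsection{Selection of the Fixed Point}

\begin{theorem}\label{thm:limit}
Assume~\eqref{eq:scale}. Every subsequence has a further subsequence along which
\[
\NAoI/(NL)\to\textstyle\sum_\xi w_\xi A(\xi),
\]
where $w$ is a probability vector on the stable fixed points. If there are two stable fixed points, then $w_{x_-}=1$ when $V_->V_+$, and $w_{x_+}=1$ when $V_-<V_+$.
\end{theorem}

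\begin{proof}
\emph{Step 1: concentration.}
Pass to a subsequence along which $z_N$ converges in law. By Lemma~\ref{lem:ld}(i), the limit is carried by paths of zero cost. It is invariant under integer shifts, so by Lemma~\ref{lem:conv} it is a mixture of the constant paths $z^\xi$. Let $w_\xi$ be their weights.

\emph{Step 2: balance of transitions.}
Let $W(\xi)=\min_{\xi''\ne\xi}V(\xi,\xi'')$. We claim that for $\xi'\ne\xi$,
\begin{equation}\label{eq:claim}
V(\xi',\xi)<W(\xi)\quad\Longrightarrow\quad w_{\xi'}=0 .
\end{equation}
Choose $\epsilon>0$ with $V(\xi',\xi)+3\epsilon<W(\xi)$. Take $t$ and $\eta$ as in Lemma~\ref{lem:ld}(ii) for a passage from $\xi'$ to $\xi$. By Lemma~\ref{lem:ld}(iii), we may take $\eta$ so small that every passage from $\xi$ to another fixed point costs at least $W(\xi)-\epsilon$.

Call a path \emph{away} at a given time if the maximum in~\eqref{eq:at} is at least $\eta$ for every fixed point. The paths that are away at times $1,\dots,m$ and have $I_{0,m}\le1/m$ form nested compact sets. By Lemma~\ref{lem:conv} their intersection is empty, so one of them is empty. Adding costs over blocks, we find $M$ such that being away at $M$ consecutive integer times costs at least $W(\xi)$.

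Let $X_j$ be the fixed point that $z_N$ was at most recently, among integer times up to $j$, or a dummy value if there is none. By stationarity,
\[
\PP(X_0\ne\xi,\ X_t=\xi)=\PP(X_0=\xi,\ X_t\ne\xi).
\]
The left side is at least $(w_{\xi'}-o(1))e^{-N(V(\xi',\xi)+\epsilon)}$. The event on the right requires either being away at times $1-M,\dots,0$, or a passage from $\xi$ to another fixed point between two integer times in $[-M,t]$. These alternatives form a finite union of closed sets. By Lemma~\ref{lem:ld}(i), the right side is at most $e^{-N(W(\xi)-\epsilon-o(1))}$. This proves~\eqref{eq:claim}.

By Lemma~\ref{lem:bar}(i) and~(ii), claim~\eqref{eq:claim} gives weight zero to unstable fixed points. By~\eqref{eq:V}, $W(x_\pm)=V_\pm$, so it also gives the stated selection rule.

\emph{Step 3: the age.}
Condition on being at $\xi$ at time $0$, where $w_\xi>0$, and put $g=\rho\xi$. Then $z_N\to z^\xi$ in probability. The sources are exchangeable given the channel history. Hence source~$1$ is eligible with probability tending to $\xi$. Otherwise its remaining pause, divided by $NL$, is asymptotically uniform on $[0,\tau]$.

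Once eligible, it succeeds at each epoch with conditional probability $p(1-p)^{K-1}=(\rho e^{-g}+o(1))/N$. Epochs occur at rate $1/(e^{-g}+L(1-e^{-g}))$ per mini-slot. Its wait, divided by $NL$, is thus asymptotically exponential with mean $(e^g-1+a)/\rho=\xi/S(g)$.

Under every history the success probability is at least $p(1-p)^{N-1}=\Theta(1/N)$, and epochs are at most $L$ apart. So $R/N$ is uniformly integrable. The conditional mean of $R/(NL)$ tends to
\[
(1-\xi)\tau/2+\xi/S(g)=A(\xi),
\]
and~\eqref{eq:R} completes the proof.
\end{proof}

We say that a fixed point is \emph{selected} if it has weight one along every subsequence.

\section{Application of the Framework to Validity and Optimization}\label{sec:app}

\subsection{Range of Validity of the Mean Field}

\begin{theorem}\label{thm:valid}
Let $L\ge2$ and assume~\eqref{eq:scale}.
\begin{enumerate}
\item[(i)] If $\rho\le\rho_L$, then $\widehat{\NAoI}/\NAoI\to1$ for every $\tau$.
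\item[(ii)] If $\rho>\rho_L$, then for all $\tau$ slightly below $\tau_2$,
\[
\widehat{\NAoI}/\NAoI\to A(x_+)/A(x_-)>1 .
\]
This ratio exceeds $\rho/5$ when $\rho>4$.
\item[(iii)] If $\rho>\rho_L$, then $x_+$ is selected for all $\tau$ slightly above $\tau_1$. Thus always using the smallest fixed point would also be wrong.
\end{enumerate}
\end{theorem}

\begin{proof}
Part~(i) follows from Lemmas~\ref{lem:roots} and~\ref{lem:mf} and Theorem~\ref{thm:limit}.

Let $\rho>\rho_L$, and let parameters with three fixed points approach $(\rho,\tau_2)$. Then $x_0$ and $x_+$ merge, so $\Delta_+\to0$. Meanwhile $\Delta_-$ has a positive limit and $\lambda(\rho x_0)$ stays bounded. By~\eqref{eq:V}, eventually $V_+<V_-$. Hence
\begin{equation}\label{eq:near}
\text{near }(\rho,\tau_2),\text{ the smallest fixed point is selected.}
\end{equation}
With Lemma~\ref{lem:mf}, this gives the limit in~(ii).

If $\rho>4$, then $h(\rho/2)<0$, so $g_1<\rho/2<g_2$. Thus $x_-<1/2$ and $A(x_-)<5\tau/4$. Also $h(g_2)\ge0$ gives $1-g_2/\rho\le1/g_2$. Hence $1-x_+<2/\rho$ and $A(x_+)>\tau\rho/4$.

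Finally, as $\tau\downarrow\tau_1$, we have $\rho x_-\to g_1>g_*$ and $\Delta_-\to0$, while $\Delta_+$ has a positive limit. Lemma~\ref{lem:bar}(iii) gives $V_-\to0$, which proves~(iii).
\end{proof}

\subsection{Optimization for a Fixed Packet Length}\label{sec:opt}

We now drop assumption~\eqref{eq:scale}. Let $J^\star(N,L)$ be the infimum of $\NAoI$ over all $p\in(0,1)$ and $H\ge0$, and define
\begin{gather*}
\Cl=\liminf_{N\to\infty}J^\star/N,\qquad
\Cu=\limsup_{N\to\infty}J^\star/N,\\
\Cm=\inf_{\rho,\tau>0}L\,A(x_{\max}).
\end{gather*}
By Lemma~\ref{lem:mf}, for $L\ge2$ the constant $\Cm$ is the best large-network value that the analysis of~\cite{source} predicts, with no restriction on $(\rho,\tau)$. We first exclude other scalings of $p$ and $H$.

\begin{lemma}\label{lem:compact}
Fix $L$. If a sequence of tunings has $\limsup\NAoI/(NL)<e^{g_*}$, then $Np$ and $T/N$ stay bounded away from $0$ and $\infty$.
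\end{lemma}

\begin{proof}
By~\eqref{eq:R} and $r\le Np$, the ratio $T/N$ is bounded above and $Np$ is bounded below.

Suppose that $Np\to\infty$ along a subsequence. Cut time into blocks of $B=CN\ge T$ mini-slots, where $C$ is a fixed positive integer. Fix $\gamma\in(0,1/4)$, and call a block \emph{light} if at most $\gamma N$ successes start in it, and \emph{heavy} otherwise. An epoch fails to be a success with probability at least $m=\min\{1-p,1/2\}$. So, given any past, a block is light with probability at least $m^B$.

After a light block, the first $\lfloor\gamma N\rfloor+1$ successes of the next block must occur with $K\ge N/2$. Each has conditional probability at most $\sigma=Np(1-p)^{N/2-1}$. A union bound over their positions shows that the next block is heavy with probability at most $2^B\sigma^{\gamma N}$. In steady state, transitions from light to heavy and from heavy to light are equally likely. Therefore
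\[
\PP(\text{heavy})\le(2/m)^B\sigma^{\gamma N}.
\]
Put $q=-\ln(1-p)\ge p$. Then $\ln(2/m)\le q+\ln4$, and $\ln\sigma\le-Nq/4$ eventually because $Nq\to\infty$. So $\PP(\text{heavy})\to0$ and $r\le\gamma+o(1)$. As $\gamma$ is arbitrary, $r\to0$, which contradicts~\eqref{eq:R}.

Finally, suppose that $T/N\to0$ and $Np\to\rho\in(0,\infty)$. Then $K/N\to1$ uniformly. Step~3 of the proof of Theorem~\ref{thm:limit}, with $\xi=1$, gives $\NAoI/(NL)\to1/S(\rho)\ge e^{g_*}$, again a contradiction.
\end{proof}

It is convenient to describe a fixed point by the pair $(g,\rho)$, where $g=\rho\xi\in(0,\rho)$. Then
\begin{equation}\label{eq:param}
\tau=\frac{1-g/\rho}{S(g)},\qquad A=\frac{1+g^2/\rho^2}{2S(g)} .
\end{equation}

\begin{theorem}\label{thm:fixedL}
For every $L\ge1$,
\[
\frac{Le^{g_*}}2\le\Cl\le\Cu<\Cm\le\Bigl(1+\frac{g_*^2}{\rho_L^2}\Bigr)\frac{Le^{g_*}}2 .
\]
\end{theorem}

\begin{proof}
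For $(g,\rho)=(g_*,\rho_L)$ the fixed point is unique. This proves the last inequality and shows that both $\Cu$ and $\Cm$ are below $Le^{g_*}$. By Lemma~\ref{lem:compact}, nearly optimal tunings satisfy~\eqref{eq:scale} along subsequences. The first inequality then follows from Theorem~\ref{thm:limit}, since $A\ge e^{g_*}/2$.

For the strict inequality, take a minimizing sequence for $\Cm$. As $\Cm<Le^{g_*}$, the value $g$ stays in a compact subset of $(0,\infty)$, and $\xi$ stays away from $1$. Also $\rho$ is bounded. Otherwise we would have $\xi<1/2$ and $d(1/2)<0$, and $\xi$ would not be the largest fixed point. A subsequence thus converges to a fixed point $\xi$ with $LA(\xi)=\Cm$ and $d\ge0$ on $[\xi,1]$.

Suppose that $d'(\xi)=0$. The proof of Lemma~\ref{lem:roots} leaves two cases. Either $\rho=\rho_L$ and $g>g_*$, and lowering $g$ reduces $A$. Or $\tau=\tau_2$ and $g=g_2$, and raising $\tau$ slightly leaves only a fixed point below $g_1/\rho$, which has a smaller $A$. Both cases contradict minimality, so $d'(\xi)>0$.

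If $d>0$ on $(\xi,1]$, then raising $\rho$ slightly at fixed $g$ keeps $\xi$ the largest fixed point and reduces $A$. This is also impossible. Hence $d$ has a double zero above $\xi$. In other words, $\rho>\rho_L$, $\tau=\tau_2$, and $\xi$ is the smallest fixed point. Now raise $\rho$ slightly at fixed $g$. This reduces $A(\xi)$, and $\xi$ is still selected by~\eqref{eq:near}, whose proof also covers $L=1$. Thus $\Cu<\Cm$.
\end{proof}

\subsection{Optimization for Long Packets}

Define
\[
\varepsilon_L=(2/L)^{1/4}\sqrt{(\ln L)/3}.
\]

\begin{theorem}\label{thm:long}
As $L\to\infty$, both $\Cl$ and $\Cu$ equal
\begin{equation}\label{eq:main}
\frac L2+\sqrt{\frac L2}+\frac5{12}-(1+o(1))\frac{\varepsilon_L}4 ,
\end{equation}
whereas $\Cm=L/2+\sqrt{L/2}+5/12+O(L^{-1/4})$. For every sequence of tunings with $\NAoI\le J^\star+o(N)$, each limit point of $Np$ as $N\to\infty$ equals $2+(1+o(1))\varepsilon_L$.
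\end{theorem}

\begin{proof}
All asymptotic notation in this proof refers to $L\to\infty$. Put $s=\sqrt{2/L}$ and $B_L=L/2+\sqrt{L/2}+1/6$. Then $a=s^2/2$, $g_*\le s$ and $\varepsilon_L^2=(s\ln L)/3$.

The plan is as follows. A good tuning has $LA\approx B_L+\rho^{-2}$, so $\rho$ should be large. At $\rho=2+\nu$ with $\nu$ of order $\varepsilon_L$, leaving the good fixed point costs about $(s\ln L)/8$, and leaving the congested one costs about $3\nu^2/8$. These costs are equal at $\nu=\varepsilon_L$.

\emph{Step 1: good fixed points.}
We have
\[
\frac1{S(g)}\ge1+s+\frac{g^2}6+\frac{(g-s)^2}{2g}.
\]
By~\eqref{eq:param}, a fixed point with $LA\le B_L+1/4$ has $(g-s)^2\le2s^2g$. It therefore satisfies
\begin{equation}\label{eq:good}
g=s(1+O(\sqrt s)),\qquad LA\ge B_L+\rho^{-2}-O(\sqrt s).
\end{equation}
Conversely, $g=s$ and $\rho\ge2$ give
\begin{equation}\label{eq:gs}
LA=B_L+\rho^{-2}+O(s).
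\end{equation}

Suppose now that $\rho\ge2$ and that some fixed point has $\rho\xi=s(1+o(1))$. By~\eqref{eq:param},
\[
\delta:=1-1/\tau=s(1-1/\rho)+o(s),
\]
and in particular $\tau\ge1$. For a variable $x$, put $g=\rho x$, $Y=1-S(g)$ and $y=\delta+x/\tau$. Then
\begin{equation}\label{eq:dY}
d=y-Y,\qquad\Phi'(x)=\ln\frac yY+\ln\frac{1-Y}{1-y}.
\end{equation}
Let $\kappa=1/2-1/\rho$. Taylor expansion gives, uniformly for $s/2\le g\le1$ and $\rho\ge2$,
\begin{align}
Y&=\frac g2-\frac{g^2}{12}+\frac{s^2}{2g}+O(g^3+s^2),\label{eq:Y}\\
d&=\delta-\kappa g+\frac{g^2}{12}-\frac{s^2}{2g}+O(g^3+sg).\label{eq:d}
\end{align}
When there are three fixed points, we write $g_\pm=\rho x_\pm$ and $g_0=\rho x_0$.

\emph{Step 2: the construction.}
Fix $\zeta\in(0,1)$. Put $\nu=(1-\zeta)\varepsilon_L$ and $\rho=2+\nu$, and choose $\tau$ so that $s/\rho$ is a fixed point. Then $\delta=(1/2+o(1))s$ and $\kappa=(1/4+o(1))\nu$. Let $M=\ln L$. By~\eqref{eq:d},
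\begin{align*}
d&=(1/2+o(1))s&&\text{for }Ms\le g\le s/(M\nu),\\
d&=\nu^2(v^2/12-v/4+o(1))&&\text{for }g=v\nu,\ v>0\text{ fixed}.
\end{align*}
So there are three fixed points, with $g_-=s$, $s/(M\nu)<g_0<\nu$ and $g_+=(3+o(1))\nu$.

On $[Ms,s/(M\nu)]$ we have $d=o(g)$, so~\eqref{eq:dY} gives $\Phi'=(2+o(1))d/g$. Integrating over this range with $dx=dg/\rho$,
\[
V_-\ge\Delta_-\ge\Bigl(\frac12+o(1)\Bigr)s\ln\frac1{M^2\nu}
=\Bigl(\frac18+o(1)\Bigr)s\ln L .
\]
On $[g_0,g_+]$ we have $\delta>s^2/(2g)$, and hence
\[
0\le-d\le g(\nu/4-g/12+o(\nu)).
\]
The same formula for $\Phi'$ applies there, so
\[
\Delta_+\le\frac12\int_0^{3\nu}\Bigl(\frac\nu2-\frac g6\Bigr)dg+o(\nu^2)
=\Bigl(\frac38+o(1)\Bigr)\nu^2 .
\]
Moreover, $\lambda(g_0)\le1+s^2/g_0^2\le1+M^2\nu^2\to1$. By~\eqref{eq:V}, $V_+\le((1-\zeta)^2/8+o(1))s\ln L<V_-$. Thus $x_-$ is selected. As $\zeta$ is arbitrary, \eqref{eq:gs} gives
\begin{equation}\label{eq:upper}
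\Cu\le B_L+1/4-(1-o(1))\varepsilon_L/4 .
\end{equation}

\emph{Step 3: larger $\rho$ leads to congestion.}
Fix $\zeta>0$ and put $\nu=(1+\zeta)\varepsilon_L$. Suppose that $\rho\ge2+\nu$ and that a fixed point $\xi$ satisfies~\eqref{eq:good}. We show that $w_\xi=0$ for all large $L$, uniformly in $\rho$.

Let $x=v\nu/2$, with $v$ in a compact subset of $(0,3)$. Then $x>\xi$ and $y\le x+O(s)$. Since $S$ decreases beyond $g_*$, \eqref{eq:Y} gives
\[
Y\ge1-S((2+\nu)x)=x+\nu^2(v/4-v^2/12+o(1)).
\]
Thus $d(x)<0$, and there is a stable fixed point above $\xi$. If $\xi$ is unstable we are done, so assume $\xi=x_-$. All these $x$ then lie in $(x_0,x_+)$, and
\[
-\Phi'(x)\ge\ln(Y/y)\ge\nu(1/2-v/6-o(1)).
\]
Integrating and letting the compact set exhaust $(0,3)$, we get
\begin{equation}\label{eq:Vplus}
V_+\ge\Bigl(\frac38-o(1)\Bigr)\nu^2=\frac{(1+\zeta)^2-o(1)}8\,s\ln L .
\end{equation}

To bound $V_-$, we construct a path from $x_-$ to $x_0$. Let $m=\min\{\rho-2,1\}\ge\nu$, so that $\kappa\ge m/6$. For $s/2\le g\le12s/m$ we have $g^2=o(s)$, and so $d\le\delta-\kappa g+o(s)$ by~\eqref{eq:d}. In particular $d<0$ at $g=12s/m$. Hence $g_0\le12s/m$, and $0\le d\le\delta+o(s)$ on $[g_-,g_0]$.

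Let $y_-$ and $y_0$ be the values of $y$ at $x_-$ and $x_0$. Starting from $z^{x_-}$, set
\[
1-u(t)=\min\{y_-+st,\ y_0\},\qquad c(t)=b(g(t))-u(t).
\]
The ramp ends at time $t_1=(y_0-y_-)/s\le g_0/(2s)\le6/m$. The path is admissible for $V(x_-,x_0)$ on $[0,t_1+1]$.

Along this path, $y(t)$ is the average of $1-u$ over $[t-1,t]$. So $g(t)\in[g_-,g_0]$ and $0\le1-u-y\le s/2$. It follows that
\[
0\le S(g)-u=(1-u-y)+d\le s/2+\delta+o(s).
\]
On this range $u=1-o(1)$ and $b-S=(1/2+o(1))g$. The second derivative of~\eqref{eq:lb} is thus at most $(2+o(1))/g$ between $u$ and $S$, which gives
\[
\ell\le(1+o(1))\,s^2(3/2-1/\rho)^2/g .
\]
Furthermore, $g=g_-+\rho\tau(y-y_-)\ge\max\{s/2,\,2s(t-1)\}$ for $0\le t\le t_1+1$. Integrating,
\[
V_-\le(1+o(1))\frac s2\Bigl(\frac32-\frac1\rho\Bigr)^2\Bigl(\ln\frac1m+O(1)\Bigr).
\]
If $m\ge1/\ln L$, this is $O(s\ln\ln L)$. Otherwise $\rho=2+o(1)$, and $\ln(1/m)\le(1/4+o(1))\ln L$. In both cases $V_-\le(1/8+o(1))s\ln L$. By~\eqref{eq:Vplus}, $V_-<V_+$, and so $w_{x_-}=0$.

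\emph{Step 4: the lower bound.}
Take tunings with $\NAoI\le J^\star+o(N)$, and any subsequence of them. By Lemma~\ref{lem:compact} and Theorem~\ref{thm:limit}, along a further subsequence~\eqref{eq:scale} holds and $\NAoI/N$ tends to some $C\le\Cu$. Some fixed point of positive weight has $LA\le C$, and by~\eqref{eq:upper} it satisfies~\eqref{eq:good}. Step~3 forces $\rho\le2+(1+o(1))\varepsilon_L$. Since $\sqrt s=o(\varepsilon_L)$,
\[
C\ge B_L+\rho^{-2}-O(\sqrt s)\ge B_L+\tfrac14-(1+o(1))\tfrac{\varepsilon_L}4 .
\]
This proves~\eqref{eq:main}. Comparing the middle expression with~\eqref{eq:upper} also gives $\rho\ge2+(1-o(1))\varepsilon_L$.

\emph{Step 5: the mean-field optimum.}
The choice $(g,\rho)=(s,2)$ gives $\Cm\le B_L+1/4+O(s)$. Conversely, let the largest fixed point have $LA\le B_L+1/4$, so that~\eqref{eq:good} holds. If $\rho\ge2+4\sqrt s$, then~\eqref{eq:d} at $g=4\sqrt s$ gives
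\[
d\le s-4s+4s/3+o(s)<0,
\]
and a larger fixed point exists. Hence $\rho<2+4\sqrt s$, and~\eqref{eq:good} gives $LA\ge B_L+1/4-O(\sqrt s)$.
\end{proof}

\section{Numerical Results}\label{sec:num}

Table~\ref{tab:num} evaluates~\eqref{eq:rhoL} and the outer bounds of Theorem~\ref{thm:fixedL}. It involves no simulation. For $L=1$, the interval contains the value $1.4169$ of~\cite{YU}. For moderate $L$ these bounds should be used in place of~\eqref{eq:main}, for whose error term we have no explicit estimate.

\begin{table}[tbp]
\centering
\caption{The validity threshold and bounds on the large-network optimum $J^\star/N$. Bounds are rounded outward.}
\label{tab:num}
\begin{tabular}{cccccc}
\toprule
$L$ & $1$ & $2$ & $5$ & $10$ & $100$\\
\midrule
$\rho_L$ & $4$ & $3.65$ & $3.26$ & $3.02$ & $2.49$\\
Lower bound & $1.35$ & $2.15$ & $4.24$ & $7.39$ & $57.23$\\
Upper bound & $1.45$ & $2.26$ & $4.36$ & $7.53$ & $57.41$\\
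\bottomrule
\end{tabular}
\end{table}

The parameter search in~\cite{source} is restricted to $Np\le2.6$. Since $(4/2.6-1)e^{0.6}\approx1-1/53.02$, this whole range lies in the region of Theorem~\ref{thm:valid}(i) for $2\le L\le53$, and for no larger $L$. The experiments reported there use $L\le5$, which is consistent with the close agreement that they found.

\section{Summary}\label{sec:sum}

We characterized the steady-state AoI of age-threshold CSMA as $N\to\infty$ with $L$ fixed, $p$ of order $1/N$ and $H$ of order $N$. For $L\ge2$, the mean-field analysis is asymptotically exact for all such pauses precisely when $\lim Np\le\rho_L$. When two stable fixed points coexist, the network selects the one that is more costly to leave.

The mean-field optimum can be improved for every $L\ge2$. For long packets, the largest possible improvement over all $(p,H)$ is $(1/4+o(1))\varepsilon_LN$, where $N\to\infty$ first, and it requires $Np$ close to $2$.

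We have not determined the weights when $V_-=V_+$. For a fixed $L\ge2$, we have not proved that $\Cl=\Cu$; Theorem~\ref{thm:long} shows that they differ by $o(\varepsilon_L)$. Our results do not cover packet lengths that grow with $N$.

\begin{thebibliography}{13}
\bibitem{source} Y.~Chen, S.~Fan, Z.~Zhao, I-H.~Hou, and I.~Kadota, ``Analysis and optimization of age of information in large-scale random access networks,'' arXiv:2610.27612, 2026.
\bibitem{CGL} H.~Chen, Y.~Gu, and S.-C.~Liew, ``Age-of-information dependent random access for massive IoT networks,'' in \emph{IEEE INFOCOM Workshops}, 2020, pp.~930--935.
\bibitem{FH} S.~Fan and I-H.~Hou, ``Second-order analysis of CSMA protocols for age-of-information minimization,'' arXiv:2410.21473, 2024.
\bibitem{YU} O.~T.~Yavascan and E.~Uysal, ``Analysis of slotted ALOHA with an age threshold,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~39, no.~5, pp.~1456--1470, 2021.
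\bibitem{BLB} M.~Bena\"{\i}m and J.-Y.~Le Boudec, ``A class of mean field interaction models for computer and communication systems,'' \emph{Performance Evaluation}, vol.~65, pp.~823--838, 2008.
\bibitem{CLJ} J.~Cho, J.-Y.~Le Boudec, and Y.~Jiang, ``On the asymptotic validity of the decoupling assumption for analyzing 802.11 MAC protocol,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~11, 2012.
\bibitem{FW} M.~I.~Freidlin and A.~D.~Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd~ed. Springer, 2012.
\bibitem{Tibi} D.~Tibi, ``Metastability in communication networks,'' arXiv:1002.0796, 2010.
\bibitem{CY} K.~L.~Cooke and J.~A.~Yorke, ``Some equations modelling growth processes and gonorrhea epidemics,'' \emph{Math. Biosci.}, vol.~16, pp.~75--101, 1973.
\bibitem{CGHB} X.~Chen, K.~Gatsis, H.~Hassani, and S.~Saeedi Bidokhti, ``Age of information in random access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~10, pp.~6548--6568, 2022.
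\bibitem{BG} D.~Bertsekas and R.~Gallager, \emph{Data Networks}, 2nd~ed. Prentice Hall, 1992.
\bibitem{DSC} P.~S.~Dester, R.~D.~Souza, and P.~Cardieri, ``Analysis of the 1-persistent age threshold slotted ALOHA,'' \emph{IEEE Commun. Lett.}, vol.~30, pp.~1066--1070, 2026.
\bibitem{SATA} A.~Topbas, A.~Li, and E.~T.~Ceran, ``Self-adaptive threshold ALOHA,'' arXiv:2609.14800, 2026.
\end{thebibliography}

\end{document}
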